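\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Convex Hull Membership from Weighted Pivots:\\
Nearly Optimal Gradient Complexity of Log-Sum-Exp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A weighted pivot for unit vectors $v_1,\ldots,v_n\in\R^m$ is a negative
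gradient of $F(z)=\log\sum_i e^{-v_i^Tz}$. Accelerated methods use
$O(\sqrt{\log n}/\eps)$ such pivots to find a convex combination of norm
at most $\eps$ or a strict separator. We show that
$O(\rho^{2/3}\log^{5/3}\rho)$ evaluations of $F$ and its gradient
suffice, where $\rho=3\log n/\eps$, with no other access to the input.
For $\eps\leq1/8$, $n\geq1/\eps$, and large dimension, every
deterministic method needs $\Omega(\min\{\rho^{2/3},\eps^{-2}\})$
evaluations. The upper bound comes from a theorem in black-box convex
optimization. The log-partition function of any finite measure on the
unit ball can be minimized to accuracy $\delta\leq1$, over any compact
convex set of radius $R\geq1$, with $\widetilde O((R^2/\delta)^{1/3})$
values and gradients. Up to logarithms, the rate is thus $R^2/k^3$ in
place of the accelerated rate $R^2/k^2$, and it is optimal for
deterministic methods in large dimension. The same upper bound holds for
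measures on the cube and domains in an $\ell_1$ ball, with extra factors
polylogarithmic in $m$. As a consequence, a zero-sum game with payoffs in
$[-1,1]$ can be solved to accuracy $\eps$ from
$\widetilde O(\eps^{-2/3})$ values and gradients of one player's smoothed
objective. All bounds count exact oracle calls; auxiliary arithmetic is
not counted.
\end{abstract}

\section{Introduction}
Consider a set $S$ of unit vectors $v_1,\ldots,v_n\in\R^m$, arranged as
the columns of a matrix $V$. We take $n\geq2$ and $0<\eps<1$, write
$\Delta_n$ for the probability simplex, and use $\norm\cdot$ for the
Euclidean norm. To solve spherical convex hull membership with tolerance
$\eps$ is to produce either $x\in\Delta_n$ with $\norm{Vx}\leq\eps$, or a
\emph{strict separator}, that is, a vector $z$ with $\min_i v_i^Tz>0$.

The Spherical Triangle Algorithm (STA)
\cite{Kalantari2015,KalantariZhang2022} uses one input point as a pivot
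at each step and takes $O(\eps^{-2})$ steps. Kalantari
\cite{Kalantari2026} shows that this order is sharp for STA. He
safeguards it with the Nemirovski weighted-pivot method (NWP), a
specialization of Mirror-Prox \cite{Nemirovski2004} built on
\begin{equation}\label{eq:weights}
 F(z)=\log\sum_{i=1}^n e^{-v_i^Tz},\qquad
 w_i(z)=e^{-v_i^Tz-F(z)},\qquad
 b(z)=Vw(z)=-\nabla F(z).
\end{equation}
The point $b(z)\in\conv(S)$ is a \emph{weighted pivot}. NWP needs
$O(\sqrt{\log n}/\eps)$ weighted pivots, the order also given by Nesterov
smoothing \cite{Nesterov2005}. Its iterates depend on the input only
through these pivots, and $F(z)<0$ can serve as its separation test.

We ask how many weighted pivots are really needed. An \emph{oracle call}
at $z$ returns $F(z)$ and $b(z)$, and nothing else. This is the standard
first-order oracle for $F$. It remains available when $S$ is too large to
list but weighted counting is tractable, as in maximum-entropy
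computations \cite{SinghVishnoi2014}.

We give a deterministic method, the \emph{anchored triangle method}
(ATM), that solves the membership problem with
\[
 O(\rho^{2/3}\log^{5/3}\rho)\quad\text{calls},\qquad \rho=3\log n/\eps
\]
(Theorem~\ref{thm:membership}). For $\eps\leq1/8$, $n\geq1/\eps$, and
large $m$, we prove that deterministic methods need
$\Omega(\min\{\rho^{2/3},\eps^{-2}\})$ calls
(Theorem~\ref{thm:lower-membership}). Since $O(\eps^{-2})$ calls always
suffice, this determines the deterministic complexity in that range
within a factor $O(\log^{5/3}(1/\eps))$.

The method applies to the log-partition function of any finite measure on
the unit ball, and to any compact convex domain of radius $R$. For
$\delta\leq1\leq R$, it reaches a certified accuracy $\delta$ in
$\widetilde O((R^2/\delta)^{1/3})$ calls (Theorem~\ref{thm:main}).
Accelerated gradient descent guarantees $O((R^2/\delta)^{1/2})$. The
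exponent $1/3$ is optimal for deterministic methods in large dimension
(Theorem~\ref{thm:lower-rate}). The upper bound also holds for measures
on the cube and domains in an $\ell_1$ ball, and therefore covers
zero-sum games (Corollary~\ref{cor:games}).

Each round of ATM minimizes $F$ over a triangle. Its vertices are the
current iterate, a center determined by the remembered pivots, and one
earlier iterate, the \emph{anchor}, chosen from the binary expansion of
the round number. The anchors force the matrix of pivots to be close to a
matrix of low rank. The centers guarantee that a long run cannot have
this property.

\paragraph{Relation to earlier methods.}
Karmarkar, O'Carroll, and Sidford \cite{KOS2025,KOS2026} solve
ball--simplex and simplex--simplex games with $\widetilde O(\eps^{-2/3})$
products by $V$ and $V^T$. They give randomized implementations with
improved work for separation in \cite{KOS2026b}. Kornowski and Shamir
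\cite{KornowskiShamir} prove that this exponent is optimal for
deterministic methods; randomized lower bounds are studied in
\cite{WuFang2026}. Matrix products are a stronger form of access than
weighted pivots. Two products give one pivot, whereas $k$ products by
$V^T$ reveal $F$ on an entire $k$-dimensional subspace. The cited
algorithms use this strength to build low-rank models or sketches of the
reweighted input matrix. Our result recovers both query bounds of
\cite{KOS2026} from the first-order oracle alone, without handling a
vector of length $n$.

The Hessian of $F$ has trace at most one. For \emph{quadratics} with this
property, cube-root gradient complexity is known \cite{Liu2023}.
Combining such a solver with ball acceleration \cite{Carmon2020} suggests
$\widetilde O(\eps^{-8/9})$ calls for membership; we know of no earlier
bound with exponent $2/3$ for this oracle. The difficulty is that the
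directions of large curvature move with $z$. For orthonormal inputs, a
fixed matrix dominating all Hessians of $F$ dominates every
$\frac14(v_i-v_j)(v_i-v_j)^T$, and so has trace $\Omega(n)$.
Section~\ref{sec:lower} shows that a pointwise trace bound alone permits
no improvement on $R^2/k^2$.

Several of our tools have established sources. Acceleration through plane
searches goes back to Nemirovski and Yudin \cite{NemirovskiYudin1983}, and
Bubeck and Lee \cite{BubeckLee2016} combine line searches with
cutting-plane centers. Our barrier is a version of Vaidya's volumetric
barrier \cite{Vaidya1996}, with a regularization as in
\cite{LeeSidfordWong2015} and with optimized constraint weights in the
spirit of \cite{LeeSidford2014}. The anchors are analyzed by the dyadic
decomposition of the Rademacher--Menshov theorem. The idea of controlling
the movement of the weights by tying each iterate to several earlier ones
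appears in the prox multi-point method of \cite{KOS2026}. The main new
step is the determinant bound of Section~\ref{sec:amortized}, which holds
although the method never observes the weights.

\paragraph{Oracle model and organization.}
We count calls to an exact oracle and leave other computation free. The
notation $\widetilde O$ hides factors polylogarithmic in the problem
parameters. Section~\ref{sec:pivots} collects the properties of weighted
pivots, and Section~\ref{sec:centers} constructs the centers.
Section~\ref{sec:method} states and analyzes ATM.
Section~\ref{sec:applications} treats membership and games,
Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusions} concludes.

\section{Weighted pivots: geometry and triangle searches}
\label{sec:pivots}
Let $\nu$ be a finite nonzero measure on $\R^m$ with bounded support, and
put
\begin{equation}\label{eq:general}
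 F(z)=\log\int e^{-v^Tz}\,d\nu(v),\qquad
 w_z(v)=e^{-v^Tz-F(z)},\qquad
 b(z)=\int v\,w_z(v)\,d\nu(v).
\end{equation}
Counting measure on $S$ gives \eqref{eq:weights}. The gradient of $F$ is
$-b(z)$, and its Hessian is the covariance of $v$ under the probability
density $w_z$. The measure is unknown to the method. The domain
$Q\subset\R^m$ is a known nonempty compact convex set. We treat two
cases, with a known $R>0$.
\begin{itemize}
\item \emph{Euclidean case.} We have $\norm v\leq1$ on the support of
$\nu$ and $\norm z\leq R$ on $Q$. Put $\chi=1$.
\item \emph{$\ell_1$ case.} We have $\norm v_\infty\leq1$ on the support
of $\nu$ and $\norm z_1\leq R$ on $Q$. Put $\chi=1+\log(2m)$.
\end{itemize}
In the $\ell_1$ case, replace $v$ by $(v,-v)$ and $Q$ by
$\{(z^+,z^-)\in R\Delta_{2m}:z^+-z^-\in Q\}$. This set maps onto $Q$, and
values and tangent planes of $F$ correspond under the map. After renaming
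the dimension, we may therefore assume in the proofs that
$Q\subseteq R\Delta_m$ and $\chi=1+\log m$.

In both cases $|v^T(y-y')|\leq2R$ for $y,y'\in Q$. Hence, for every $z$,
\begin{equation}\label{eq:bounds}
 |b(z)^T(y-y')|\leq2R,\qquad
 0\leq(y-y')^T\nabla^2F(z)(y-y')\leq4R^2.
\end{equation}

\begin{lemma}[Movement of the weights]\label{lem:hellinger}
For all $y,z\in\R^m$,
\[
 \norm{\sqrt{w_y}-\sqrt{w_z}}_{L^2(\nu)}^2
 \leq F(y)-F(z)+b(z)^T(y-z).
\]
\end{lemma}
\begin{proof}
The right side equals $-2\int w_z\log\sqrt{w_y/w_z}\,d\nu$. Since
$\log r\leq r-1$, it is at least $2-2\int\sqrt{w_yw_z}\,d\nu$, which is
the left side.
\end{proof}

\begin{lemma}[Triangle search]\label{lem:triangle}
Given $y_1,y_2,y_3\in Q$ and $\eta>0$, one can find
$z\in\conv\{y_1,y_2,y_3\}$ with
\[
 F(z)\leq F(y_1),\qquad b(z)^T(y_i-z)\leq\eta\quad(i=1,2,3),
\]
using $O(\log(2+R+R/\eta))$ oracle calls.
\end{lemma}
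\begin{proof}
Put $\tau=\min\{1,\eta/(4R^2)\}$. In barycentric coordinates, $F$ becomes
a convex function on a fixed planar triangle, and by \eqref{eq:bounds} its
values differ by at most $2R$. After $k$ calls, the center-of-gravity
method has error at most $2R(1-1/e)^{k/2}$
\cite[Theorem~2.1]{Bubeck2015}. Run it until this bound is at most
$\tau\eta/2$, and let $z$ be the better of its output and $y_1$. If
$b(z)^T(y_i-z)>\eta$, then \eqref{eq:bounds} gives
\[
 F(z+\tau(y_i-z))<F(z)-\tau\eta+2\tau^2R^2\leq F(z)-\tau\eta/2,
\]
contrary to the accuracy of $z$.
\end{proof}

\section{Centers for remembered pivots}
\label{sec:centers}
A \emph{cut} is an affine function $s_j$ on $\R^m$; we denote its gradient
by $b_j$. Given cuts $s_1,\ldots,s_t$, put
\[
 Q_t=\{y\in Q:s_j(y)>0\text{ for }j\leq t\},\qquad
 B_t=[b_1,\ldots,b_t].
\]
We choose centers so that only a few of them can be cut off, unless the
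columns of $B_t$ span a large volume.

\subsection{A weighted volumetric barrier}
For $y\in Q_t$ and a positive definite matrix $W$, define
\begin{equation}\label{eq:barrier}
 \beta_t(y;W)=\max_{\lambda\in\R^t,\ \lambda\geq0}
 \Biggl\{\log\det\Biggl(I+\sum_{j\leq t}\lambda_j
 \frac{W^{1/2}b_jb_j^TW^{1/2}}{s_j(y)^2}\Biggr)
 -\sum_{j\leq t}\lambda_j\Biggr\},
\end{equation}
with $\beta_0=0$. The first term grows logarithmically in $\lambda$, so
the maximum is attained. The barrier is nonnegative. It is nondecreasing
in $W$, because $\det(I+W^{1/2}XW^{1/2})=\det(I+X^{1/2}WX^{1/2})$ for
$X\succeq0$.

A maximizer has $\lambda_j\leq1$ for all $j$. To see this, write its
matrix as $H=I+\sum_j\lambda_j\hat b_j\hat b_j^T$. If $\lambda_j>0$,
stationarity gives $\hat b_j^TH^{-1}\hat b_j=1$, while
$H\succeq\lambda_j\hat b_j\hat b_j^T$ gives
$\lambda_j\hat b_j^TH^{-1}\hat b_j\leq1$. Consequently,
\begin{equation}\label{eq:barrier-upper}
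 \min_{j\leq t}s_j(y)\geq\gamma>0
 \quad\Longrightarrow\quad
 \beta_t(y;W)\leq
 \log\det\bigl(I+\gamma^{-2}W^{1/2}B_tB_t^TW^{1/2}\bigr).
\end{equation}

\begin{lemma}[Midpoint inequality]\label{lem:midpoint}
Let $p\in Q_{t-1}$ satisfy $s_t(p)\leq0$, and let $y\in Q_t$. Put
$\bar y=(y+p)/2$ and $h=(y-p)/2$. Then
\begin{equation}\label{eq:midpoint}
 \beta_t(y;W)+\beta_{t-1}(p;W)-2\beta_{t-1}(\bar y;W)
 +\tfrac12h^TW^{-1}h\geq\tfrac1{200}.
\end{equation}
\end{lemma}
\begin{proof}
A linear change of coordinates reduces the claim to $W=I$. Let $\lambda$
attain $\beta_{t-1}(\bar y;I)$. For $j<t$, put
$\hat b_j=b_j/s_j(\bar y)$ and $r_j=\hat b_j^Th$. Then
$s_j(y)=(1+r_j)s_j(\bar y)$ and $s_j(p)=(1-r_j)s_j(\bar y)$, so $|r_j|<1$.
Define
\[
 H(\tau)=I+\sum_{j<t}\lambda_je^{-2\tau r_j}\hat b_j\hat b_j^T,\qquad
 \lambda_j^\pm=\lambda_j(1\pm r_j)^2e^{\mp2r_j}.
\]
In \eqref{eq:barrier}, the weights $\lambda^+$ at $y$ produce the matrix
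$H(1)$, and the weights $\lambda^-$ at $p$ produce $H(-1)$. By the
Cauchy--Binet formula, $\det H(\tau)$ is a nonnegative combination of
exponentials in $\tau$. It is therefore log-convex, and
\[
 \log\det H(1)+\log\det H(-1)\geq2\log\det H(0).
\]
For $0\leq r<1$ we have $(1+r)^2e^{-2r}\leq1$ and
$(1-r)^2e^{2r}\leq e^{-r^2}\leq1-r^2/2$. Thus
$\lambda_j^++\lambda_j^-\leq2\lambda_j-\lambda_jr_j^2/2$. Giving the new
cut weight zero shows that the left side of \eqref{eq:midpoint} is at
least $A/2$, where
\[
 A=\norm h^2+\sum_{j<t}\lambda_jr_j^2=h^TH(0)h.
\]
This proves the claim if $A\geq1/100$.

Suppose $A<1/100$. Since $s_t(p)\leq0$, we have
$0<s_t(y)\leq2b_t^Th$. The Cauchy--Schwarz inequality and
$H(1)\preceq e^2H(0)$ give
\[
 \frac{b_t^TH(1)^{-1}b_t}{s_t(y)^2}
 \geq\frac1{4h^TH(1)h}\geq\frac1{4e^2A}>3.
\]
Raising the weight of the new cut from zero to one therefore gains at
least $\log4-1>1/200$.
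\end{proof}

\subsection{Centers and their progress}
Fix $\kappa>0$. In the Euclidean case define, for $y\in Q_t$,
\begin{equation}\label{eq:phi-ball}
 \Phi_t(y)=\beta_t\bigl(y;(R^2/\kappa)I\bigr)+\kappa\norm y^2/R^2.
\end{equation}
In the $\ell_1$ case, for $\pi\in\Delta_m$ and $u\in\R^m$ with $u>0$, put
\[
 K(\pi,u)=\sum_i\Bigl(\pi_i\log\frac{\pi_i}{u_i}-\pi_i+u_i\Bigr),
 \qquad W_u=(R^2/\kappa)\diag(u),
\]
with $0\log0=0$, and define
\begin{equation}\label{eq:phi-simplex}
 \Phi_t(y)=\sup_{u>0}\bigl\{\beta_t(y;W_u)-\kappa K(y/R,u)\bigr\}
 +2\kappa K(y/R,\mathbf1/m).
\end{equation}
The log-sum inequality gives
\begin{equation}\label{eq:mass}
 K(\pi,u)\geq\norm u_1-1-\log\norm u_1\geq\tfrac12\norm u_1-1.
\end{equation}
Together with \eqref{eq:barrier-upper}, this shows that the supremum is
finite. Letting $u\to y/R$ shows that $\Phi_t\geq0$.

In either case, a \emph{center} of the first $t$ cuts is a point
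$p\in Q_t$ with $\Phi_t(p)\leq\inf_{Q_t}\Phi_t+1/400$.

\begin{lemma}[Progress of the centers]\label{lem:progress}
Suppose that, for each $t\leq T$, some center $p_t$ of the first $t-1$
cuts satisfies $s_t(p_t)\leq0$. Then $\Phi_T(y)\geq T/400$ for every
$y\in Q_T$.
\end{lemma}
\begin{proof}
We show that, in the notation of Lemma~\ref{lem:midpoint},
\begin{equation}\label{eq:phi-midpoint}
 \Phi_t(y)+\Phi_{t-1}(p)\geq2\Phi_{t-1}(\bar y)+\tfrac1{200}.
\end{equation}
With $p=p_t$, this gives $\inf\Phi_t\geq\inf\Phi_{t-1}+1/400$, and the
lemma follows from $\Phi_0\geq0$.

In the Euclidean case, \eqref{eq:phi-midpoint} follows from
\eqref{eq:midpoint} and
$\norm y^2+\norm p^2-2\norm{\bar y}^2=2\norm h^2$.

In the $\ell_1$ case, replacing $u$ by the coordinatewise maximum of $u$
and $\bar y/R$ cannot decrease the barrier or increase $K(\bar y/R,u)$.
The supremum defining $\Phi_{t-1}(\bar y)$ may thus be restricted to
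$u\geq\bar y/R$. Fix such a $u$. The function
\[
 \omega(R\pi)=2\kappa K(\pi,\mathbf1/m)-\kappa K(\pi,u)
\]
is $\kappa\sum_i\pi_i\log\pi_i$ plus an affine function. Since
$(1+r)\log(1+r)+(1-r)\log(1-r)\geq r^2$ on $[-1,1]$, and $h_i=0$ whenever
$\bar y_i=0$,
\[
 \omega(y)+\omega(p)-2\omega(\bar y)
 \geq\kappa\sum_{i:\,\bar y_i>0}\frac{(h_i/R)^2}{\bar y_i/R}
 \geq h^TW_u^{-1}h.
\]
Using this same $u$ at $y$ and at $p$, we obtain from \eqref{eq:midpoint}
\[
 \Phi_t(y)+\Phi_{t-1}(p)
 \geq2\bigl(\beta_{t-1}(\bar y;W_u)+\omega(\bar y)\bigr)+\tfrac1{200}.
\]
Taking the supremum over $u$ proves \eqref{eq:phi-midpoint}.
\end{proof}

Call an $m\times m$ matrix $P$ \emph{admissible} if $\norm{Pv}\leq1$ on
the support of $\nu$. The identity is admissible in the Euclidean case.
In the $\ell_1$ case, $\diag(\pi)^{1/2}$ is admissible for every
$\pi\in\Delta_m$.

\begin{lemma}[Potential at a deep point]\label{lem:deep}
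Let $y\in Q$ satisfy $s_j(y)\geq\gamma>0$ for all $j\leq T$, and put
$\sigma=R/(\gamma\sqrt\kappa)$. If
\begin{equation}\label{eq:thin}
 \log\det(I+\sigma^2PB_TB_T^TP^T)\leq\kappa/2
 \quad\text{for every admissible }P,
\end{equation}
then $\Phi_T(y)<2\chi\kappa$.
\end{lemma}
\begin{proof}
In the Euclidean case, \eqref{eq:barrier-upper} and \eqref{eq:thin} with
$P=I$ give $\Phi_T(y)\leq3\kappa/2$.

In the $\ell_1$ case, let $u>0$, $\mu=\norm u_1$, and
$P=\diag(u/\mu)^{1/2}$. Since $\log(1+\mu r)\leq(1+\mu)\log(1+r)$ for
$r\geq0$,
\[
 \beta_T(y;W_u)\leq\log\det(I+\mu\sigma^2PB_TB_T^TP^T)
 \leq(1+\mu)\kappa/2.
\]
By \eqref{eq:mass}, the supremum in \eqref{eq:phi-simplex} is at most
$3\kappa/2$. The remaining term is at most $2\kappa\log m$.
\end{proof}

\section{The anchored triangle method}
\label{sec:method}

\subsection{Algorithm}
For an integer $t\geq1$, let $2^{k(t)}$ be the largest power of two
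dividing $t$. The \emph{anchor index} $a(t)=t-2^{k(t)}$ is obtained by
clearing the lowest nonzero binary digit of $t$.

A \emph{phase} of ATM receives a point $z_0\in Q$, a target decrease
$\gamma>0$, and a horizon $T$, to be specified in
Proposition~\ref{prop:phase}. Set
\begin{equation}\label{eq:parameters}
 \eta=\gamma/T,\qquad \kappa=T/(800\chi).
\end{equation}
Round $t=1,\ldots,T$ consists of four steps.
\begin{enumerate}
\item Choose a center $p_t$ of the first $t-1$ cuts.
\item Apply Lemma~\ref{lem:triangle} to
$(y_1,y_2,y_3)=(z_{t-1},z_{a(t)},p_t)$, obtaining $z_t$. Remember the
weighted pivot and the cut
\[
 b_t=b(z_t),\qquad s_t(y)=b_t^T(y-z_t)-\eta.
\]
\item If $F(z_t)<F(z_0)-\gamma$, stop with a \emph{descent}.
\item If $\max_{y\in Q}\min_{j\leq t}s_j(y)\leq\gamma$, stop with a
\emph{certificate}.
\end{enumerate}
Apart from one call at $z_0$, only Step~2 uses the oracle. It guarantees
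$s_t(p_t)\leq0$. If the test in Step~4 fails, then $Q_t$ is nonempty and
the next center exists.

When Step~4 stops the phase, the minimax theorem supplies
$\alpha\in\Delta_t$ with $\sum_j\alpha_js_j\leq\gamma$ on $Q$. Form the
convex combination of tangent planes
\begin{equation}\label{eq:minorant}
 \ell(y)=\sum_j\alpha_j\bigl(F(z_j)-b_j^T(y-z_j)\bigr)\leq F(y).
\end{equation}
No descent has occurred, so $F(z_j)\geq F(z_0)-\gamma$ for all $j\leq t$.
Since $\eta\leq\gamma$,
\begin{equation}\label{eq:certificate}
 \min_Q\ell\geq F(z_0)-3\gamma.
\end{equation}
This is an accuracy certificate of the kind studied in \cite{NOR2010}.

\subsection{An amortized bound on the pivots}
\label{sec:amortized}
In this subsection we assume that all $T$ rounds are completed without a
stop. Put $b_0=b(z_0)$ and
\begin{equation}\label{eq:Lambda}
 D=[b_1-b_0,\ldots,b_T-b_{T-1}],\qquad
 \Lambda=3\sqrt\gamma+6\gamma\log_2(2T).
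\end{equation}
We write $\norm\cdot_*$ for the sum of the singular values, and use
$\norm{XY}_*\leq\norm X_{\rm HS}\norm Y_{\rm HS}$ for Hilbert--Schmidt
operators. The next bound grows only logarithmically with the number of
pivots.

\begin{lemma}[Amortized pivot movement]\label{lem:nuclear}
For every admissible $P$, we have $\norm{PD}_*\leq\Lambda$.
\end{lemma}
\begin{proof}
Work in $L^2(\nu)$, with the unit vectors $\psi_t=\sqrt{w_{z_t}}$ and the
differences
\[
 \xi_t=\psi_t-\psi_{t-1},\qquad \phi_t=\psi_t-\psi_{a(t)}.
\]
For $r\in\{t-1,a(t)\}$, the point $z_r$ is a vertex of the triangle in
round $t$. Lemmas~\ref{lem:hellinger} and~\ref{lem:triangle} give
\[
 \norm{\psi_r-\psi_t}^2\leq F(z_r)-F(z_t)+\eta.
\]
The values $F(z_t)$ are nonincreasing and fall by at most $\gamma$ in
total. The intervals $(t-1,t]$ are disjoint. For fixed $k$, so are the
intervals $(a(s),s]$ with $k(s)=k$. Since $T\eta=\gamma$, summation yields
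\begin{equation}\label{eq:budget}
 \sum_{t\leq T}\norm{\xi_t}^2\leq2\gamma,\qquad
 \sum_{s\leq T:\,k(s)=k}\norm{\phi_s}^2\leq2\gamma
 \quad\text{for each }k.
\end{equation}

For $\phi\in L^2(\nu)$, define $J(\phi):L^2(\nu)\to\R^m$ by
\[
 J(\phi)\xi=\int Pv\,\phi(v)\xi(v)\,d\nu(v).
\]
This operator is linear in $\phi$, and
$\norm{J(\phi)}_{\rm HS}^2=\int\norm{Pv}^2\phi^2\,d\nu\leq\norm\phi^2$.
The identity $\psi_t^2-\psi_{t-1}^2=2\psi_t\xi_t-\xi_t^2$ gives
\[
 P(b_t-b_{t-1})=2J(\psi_t)\xi_t-J(\xi_t)\xi_t.
\]
A positive integer $s$ occurs in the sequence $t,a(t),a(a(t)),\ldots,0$
exactly when $t$ belongs to $I_s=[s,s+2^{k(s)})$. Telescoping along this
sequence shows that $\psi_t=\psi_0+\sum_{s:\,t\in I_s}\phi_s$.

Let $\Xi:\R^T\to L^2(\nu)$ have columns $\xi_t$. Obtain $\Xi_s$ from $\Xi$
by setting the columns outside $I_s$ to zero. Then
\begin{equation}\label{eq:decomposition}
 PD=2J(\psi_0)\Xi+2\sum_{s=1}^TJ(\phi_s)\Xi_s
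 -\bigl[J(\xi_1)\xi_1,\ldots,J(\xi_T)\xi_T\bigr].
\end{equation}
By \eqref{eq:budget}, the first term has nuclear norm at most
$2\sqrt{2\gamma}$. The nuclear norm of the last term is at most the sum of
its column norms, hence at most $2\gamma$. For fixed $k$, the intervals
$I_s$ with $k(s)=k$ are disjoint, so
\[
 \sum_{k(s)=k}\norm{J(\phi_s)\Xi_s}_*
 \leq\Bigl(\sum_{k(s)=k}\norm{\phi_s}^2\Bigr)^{1/2}
     \Bigl(\sum_{k(s)=k}\norm{\Xi_s}_{\rm HS}^2\Bigr)^{1/2}
 \leq2\gamma.
\]
There are at most $\log_2(2T)$ values of $k$. Therefore
$\norm{PD}_*\leq2\sqrt{2\gamma}+4\gamma\log_2(2T)+2\gamma\leq\Lambda$.
\end{proof}

The pivots themselves need not be small, particularly when the
constraints of $Q$ are active. They are, however, partial sums of their
differences, and summation has determinant one.

\begin{lemma}[Volume of the pivots]\label{lem:volume}
For every admissible $P$ and all $\sigma,\theta>0$, with
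$c=\sigma/\theta$,
\[
 \log\det(I+\sigma^2PB_TB_T^TP^T)\leq\theta T+c\Lambda+\log(1+c^2).
\]
\end{lemma}
\begin{proof}
We use $\log(1+r^2)\leq r$ for $r\geq0$. We also use the inequality
\begin{equation}\label{eq:det}
 \det(A+X)=\det A\,\det(I+X^{1/2}A^{-1}X^{1/2})
 \leq\det A\,\det(I+X/\tau),
\end{equation}
valid when $A\succeq\tau I\succ0$ and $X\succeq0$.

Let $U$ be the $T\times T$ matrix with $U_{jt}=1$ for $j\leq t$ and zeros
elsewhere. Then $PB_T=GU$, where $G=P[b_1,b_2-b_1,\ldots,b_T-b_{T-1}]$.
The matrix $C=(UU^T)^{-1}$ is tridiagonal, with diagonal $(1,2,\ldots,2)$
and adjacent entries $-1$. Since $\det U=1$,
\[
 \begin{aligned}
 \det(I+\sigma^2PB_TB_T^TP^T)
 &=\det(I+\sigma^2U^TG^TGU)=\det(C+\sigma^2G^TG)\\
 &\leq\det(C+\theta^2I)\,\det(I+c^2GG^T).
 \end{aligned}
\]
The last step adds $\theta^2I$ and applies \eqref{eq:det}.

Gaussian elimination gives $\det(C+\theta^2I)=\prod_{j\leq T}d_j$, where
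$d_1=1+\theta^2$ and $d_{j+1}=2+\theta^2-1/d_j$. These numbers are
positive. Since $d_1\leq e^\theta$ and
$2+\theta^2\leq e^\theta+e^{-\theta}$, induction gives $d_j\leq e^\theta$.
The first factor is thus at most $e^{\theta T}$.

Finally, $GG^T\preceq(Pb_1)(Pb_1)^T+PDD^TP^T$ and $\norm{Pb_1}\leq1$.
By \eqref{eq:det},
\[
 \log\det(I+c^2GG^T)\leq\log(1+c^2)+\log\det(I+c^2PDD^TP^T)
 \leq\log(1+c^2)+c\norm{PD}_*.
\]
Lemma~\ref{lem:nuclear} completes the proof.
\end{proof}

\subsection{Convergence and complexity}

\begin{proposition}[Descent or certificate]\label{prop:phase}
With $\kappa$ and $\Lambda$ as in \eqref{eq:parameters} and
\eqref{eq:Lambda}, let $T$ be the least positive integer satisfying
\begin{equation}\label{eq:horizon}
 c\Lambda+\log(1+c^2)\leq\frac\kappa4,\qquad
 c=\frac{3200\chi R}{\gamma\sqrt\kappa}.
\end{equation}
Then the phase stops with a descent or a certificate. Writing
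$L_\gamma=\log(2+\chi+R+R/\gamma)$, we have
\begin{equation}\label{eq:T}
 T=O\Bigl(\chi^{5/3}\bigl[(R^2/\gamma)^{1/3}+(RL_\gamma)^{2/3}\bigr]
 +\chi L_\gamma\Bigr),
\end{equation}
and the phase makes $O(TL_\gamma)$ oracle calls.
\end{proposition}
\begin{proof}
Suppose that all $T$ rounds are completed without a stop. The last failed
test in Step~4 gives $y\in Q$ with $s_j(y)>\gamma$ for all $j\leq T$.
Apply Lemma~\ref{lem:volume} with $\sigma=R/(\gamma\sqrt\kappa)$ and
$\theta=1/(3200\chi)$. Then $\theta T=\kappa/4$, so \eqref{eq:horizon}
implies \eqref{eq:thin}. Lemmas~\ref{lem:progress} and~\ref{lem:deep} now
give the contradiction
\[
 T/400\leq\Phi_T(y)<2\chi\kappa=T/400.
\]

For a suitable absolute constant $C_0$, condition \eqref{eq:horizon}
holds as soon as
\[
 \kappa^{3/2}\geq C_0\chi R\bigl(\gamma^{-1/2}+\log(2T)\bigr)
 \quad\text{and}\quad \kappa\geq C_0L_\gamma.
\]
Take $T$ to be $M$ times the expression in \eqref{eq:T}, rounded up. Then
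$\log(2T)=O(L_\gamma+\log M)$. Since $\kappa=T/(800\chi)$, both
inequalities hold for a sufficiently large absolute constant $M$. This
proves \eqref{eq:T}. By Lemma~\ref{lem:triangle}, each round makes
$O(\log(2+R+RT/\gamma))=O(L_\gamma)$ calls.
\end{proof}

\begin{theorem}[Gradient complexity of log-partition functions]
\label{thm:main}
Let $F$ be given by \eqref{eq:general}, and let $\nu$, $Q$, $R$, and
$\chi$ be as in either case of Section~\ref{sec:pivots}. Let $\delta>0$
and $L=\log(2+\chi+R+R/\delta)$. A deterministic method finds $z\in Q$
and a convex combination $\ell$ of tangent planes of $F$ at queried
points such that
\[
 F(z)-\min_QF\leq F(z)-\min_Q\ell\leq\delta,
\]
using
\begin{equation}\label{eq:main}
 O\Bigl(\chi^{5/3}\bigl[1+R^{2/3}+(R^2/\delta)^{1/3}\bigr]L^3\Bigr)
\end{equation}
evaluations of $F$ and $\nabla F$. For $\delta\leq1\leq R$, this is
$O(\chi^{5/3}(R^2/\delta)^{1/3}L^3)$. In the Euclidean case the bound is
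independent of $m$ and of the size of the support of $\nu$.
\end{theorem}
\begin{proof}
Maintain $z$, $\ell$, and a number $\Gamma\geq F(z)-\min_Q\ell$. Initially
take any $z\in Q$, its tangent plane, and $\Gamma=2R$, which is valid by
\eqref{eq:bounds}. While $\Gamma>\delta$, run a phase from $z_0=z$ with
$\gamma=\Gamma/4$. After a descent, replace $z$ by the new point. After a
certificate, replace $\ell$ by \eqref{eq:minorant} and use
\eqref{eq:certificate}. In both cases $\Gamma$ may be replaced by
$3\Gamma/4$. There are $O(L)$ phases, each with $\gamma>\delta/4$ and
hence $L_\gamma=O(L)$. Proposition~\ref{prop:phase} gives
\eqref{eq:main}.
\end{proof}

\paragraph{Auxiliary computation.}
A phase remembers $O(T)$ vectors in $\R^m$, and its auxiliary problems
involve only these vectors and $Q$. In the Euclidean case $\Phi_t$ is
convex, and evaluating it is a concave maximization in $t$ variables. In
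the $\ell_1$ case the joint maximization over $u$ and $\lambda$ need not
be concave. We claim no arithmetic bound in either case.

\section{Membership, distance, and matrix games}
\label{sec:applications}
We return to the finite sum \eqref{eq:weights}. The quantity
$F(z)+b(z)^Tz$ is the entropy of $w(z)$, so
\begin{equation}\label{eq:entropy}
 -\min_iv_i^Tz\leq F(z)\leq\log n-b(z)^Tz.
\end{equation}
A minorant \eqref{eq:minorant} therefore satisfies
\begin{equation}\label{eq:dual}
 \ell(y)\leq\log n-y^TVx,\qquad x=\sum_j\alpha_jw(z_j)\in\Delta_n.
\end{equation}
The method represents $x$ by the pairs $(\alpha_j,z_j)$, and it knows the
point $Vx=\sum_j\alpha_jb_j$. The coefficient of any given input point
follows from \eqref{eq:weights} and the stored values $F(z_j)$.

\begin{theorem}[Approximation or separation]\label{thm:membership}
Let $v_1,\ldots,v_n$ be unit vectors and put $\rho=3\log n/\eps$. One
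phase of ATM returns a convex combination of norm at most $\eps$ or a
strict separator, using $O(\rho^{2/3}\log^{5/3}\rho)$ oracle calls.
\end{theorem}
\begin{proof}
Let $Q$ be the Euclidean ball of radius $R=\rho$ about zero. Take $z_0=0$
and $\gamma=F(0)=\log n$. A descent gives $F(z_t)<0$, and then $z_t$ is a
strict separator by \eqref{eq:entropy}. A certificate gives, by
\eqref{eq:certificate} and \eqref{eq:dual},
\[
 -2\log n\leq\min_Q\ell\leq\log n-\rho\norm{Vx}.
\]
Hence $\norm{Vx}\leq\eps$. Since $\gamma\geq\log2$ and $\rho>2$,
Proposition~\ref{prop:phase} gives $O((\rho\log\rho)^{2/3})$ rounds of
$O(\log\rho)$ calls each.
\end{proof}

For extremely large $n$, the perceptron iteration is better. Start with
$p=0$ and repeatedly compute $b=b((\log n)p)$. If $b^Tp>1$, then $p$ is a
strict separator by \eqref{eq:entropy}. Otherwise replace $p$ by $p+b$,
which increases $\norm p^2$ by at most $3$. After
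$\lceil3/\eps^2\rceil$ replacements, the average pivot has norm at most
$\eps$.

\begin{corollary}[Matrix games from weighted pivots]\label{cor:games}
Let $Z$ be a nonempty compact convex set. Suppose either that $Z$ and all
$v_i$ lie in the Euclidean unit ball, or that $Z$ lies in the $\ell_1$
unit ball and all $v_i\in[-1,1]^m$. Let $\chi$ be $1$ or $1+\log(2m)$,
respectively, and put $R=2\log n/\eps$. With
$O(\chi^{5/3}R^{2/3}\log^3(2+\chi+R))$ oracle calls, a deterministic
method finds $\hat z\in Z$ and $x\in\Delta_n$, represented as above, with
\begin{equation}\label{eq:gap}
 \max_{y\in Z}y^TVx-\min_iv_i^T\hat z\leq\eps.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $Q=RZ$ and $\delta=\log n$, and put
$\hat z=z/R$. By \eqref{eq:entropy} and \eqref{eq:dual},
\[
 -R\min_iv_i^T\hat z\leq F(z)\leq\log n+\min_Q\ell
 \leq2\log n-R\max_{y\in Z}y^TVx.\qedhere
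\]
\end{proof}

If $Z$ is the Euclidean or the $\ell_1$ unit ball, \eqref{eq:gap}
determines within $\eps$ the distance from the origin to the hull, in the
Euclidean or the maximum norm. If $Z=\Delta_m$, it gives an
$\eps$-equilibrium of the zero-sum game with matrix $V$. In that game
$b(R\pi)$ is the row player's vector of expected payoffs against the
opponent's softmax response to $\pi$. The opponent's strategy is never
observed.

\section{Lower bounds for deterministic methods}
\label{sec:lower}
Write $E_j=\operatorname{span}\{e_1,\ldots,e_j\}$ and $E_0=\{0\}$. We use
the resisting rotation of Nemirovski and Yudin
\cite{NemirovskiYudin1983}.

\begin{lemma}[Resisting rotation]\label{lem:rotation}
Let $F_0:\R^N\to\R$ be differentiable, let $k\leq N$, and suppose that
$\nabla F_0(E_{j-1})\subseteq E_j$ for $1\leq j\leq k$. Consider a
deterministic method in dimension $m\geq N+k+1$ that queries
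$z_1,\ldots,z_k$ and outputs $z_{k+1}$. There is an $m\times N$ matrix $M$
with orthonormal columns such that, on the function $F_0(M^Tz)$,
\[
 M^Tz_j\in E_{j-1}\qquad(1\leq j\leq k+1).
\]
\end{lemma}
\begin{proof}
On receiving $z_j$ with $j\leq k$, choose column $j$ orthogonal to the
earlier columns and to $z_1,\ldots,z_j$. All later columns will also be
orthogonal to $z_j$, so $M^Tz_j\in E_{j-1}$. The value $F_0(M^Tz_j)$ and
the gradient $M\nabla F_0(M^Tz_j)$ then depend only on the first $j$
columns and can be returned. At the end, choose the remaining columns
orthogonal to $z_1,\ldots,z_{k+1}$. The bound on $m$ leaves room for all
these choices.
\end{proof}

If $F_0$ belongs to a point set $S$, then $F_0(M^Tz)$ belongs to its
isometric image $MS$. A method making fewer than $k$ calls can be padded
with arbitrary ones.

\subsection{Membership}
The coordinates below are telescoping differences, as in
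\cite{KornowskiShamir}. We take differences of stopped sign sequences;
their long runs produce the dependence on $\log n$.

\begin{theorem}[Weighted pivots needed for membership]
\label{thm:lower-membership}
Let $0<\eps\leq1/8$ and $n\geq1/\eps$. There is an integer
\[
 k=\Theta\bigl(\min\{(\log n/\eps)^{2/3},\ \eps^{-2}\}\bigr)
\]
with the following property. If $m\geq2k+4$, no deterministic method with
$k$ oracle calls distinguishes $0\in\conv(S)$ from
$\dist(0,\conv(S))>\eps$ on all sets $S$ of at most $n$ unit vectors in
$\R^m$.
\end{theorem}
\begin{proof}
Put
\[
 r=\bigl\lfloor\min\{\tfrac13\log_2n,\ (64\eps^2)^{-1}\}\bigr\rfloor,
 \qquad q=\bigl\lfloor(64r\eps^2)^{-1/3}\bigr\rfloor,\qquad k=qr.
\]
Both $r$ and $q$ are at least one, and
$\frac18(r/\eps)^{2/3}\leq k\leq\frac14(r/\eps)^{2/3}$. Thus $k$ has the
stated order.

Divide $\{1,\ldots,k\}$ into $q$ consecutive blocks of length $r$. A
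\emph{label} consists of one block and one string of $r$ signs. Given a
label, copy the string into its block up to and including its first $-1$,
or copy all of it if there is no $-1$. Fill the other positions with
zeros, and call the result $\zeta_1,\ldots,\zeta_k$. For a uniformly
random label,
\begin{equation}\label{eq:martingale}
 \mathbb E[\zeta_j\mid\zeta_1,\ldots,\zeta_{j-1}]=0\qquad(1\leq j\leq k).
\end{equation}
Indeed, $\zeta_j=0$ if the block does not contain $j$. Otherwise, flipping
the sign assigned to position $j$ negates $\zeta_j$ and preserves the
earlier entries.

Set $\zeta_0=1/q$ and $\zeta_{k+1}=0$, and define $d\in\R^{k+1}$ by
$d_j=(\zeta_{j-1}-\zeta_j)/4$. Apart from the contribution of $\zeta_0$,
the squared differences sum to at most $1+4+1$. Hence
$\norm d\leq(1+\sqrt6)/4<1$. Assign pairwise nonparallel unit vectors
$o\in\R^2$ to the labels. Let $S\subset\R^{k+3}$ contain the two unit
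vectors
\[
 \bigl(d,\ \pm(1-\norm d^2)^{1/2}\,o\bigr)
\]
for each label. Define $S'$ in the same way, after replacing $d_{k+1}$ by
zero. Each set has $q2^{r+1}\leq\eps^{-2/3}n^{1/3}\leq n$ points.

The first $k+1$ coordinates of every point of $S$ sum to $1/(4q)$.
Therefore
\[
 \dist(0,\conv(S))\geq\frac1{4q\sqrt{k+1}}
 \geq\frac1{\sqrt{32q^3r}}>\eps.
\]
Over the $q$ labels whose signs are all $+1$, each of
$\zeta_0,\ldots,\zeta_k$ has average $1/q$. The corresponding $2q$ points
of $S'$ have average zero, so $0\in\conv(S')$.

Now let $z\in E_{j-1}$ with $j\leq k$. The weight $e^{-v^Tz}$ depends only
on $\zeta_1,\ldots,\zeta_{j-1}$ and is the same for corresponding points
of $S$ and $S'$. By \eqref{eq:martingale}, coordinates $j+1,\ldots,k+1$ of
$b(z)$ vanish. The last two coordinates cancel in pairs. Thus
$b(z)\in E_j$, and the two sets give the same oracle answer at $z$. Apply
Lemma~\ref{lem:rotation} to $S$. By induction on the calls, the method has
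the same transcript on $MS$ and on $MS'$, and it errs on one of them.
\end{proof}

A method that returns an approximate point or a strict separator
distinguishes these two cases, so the lower bound applies to it.

The same construction shows that a trace bound does not explain
Theorem~\ref{thm:main}. For any $k\geq1$, take $q=1$, $r=k$, and
$R=8(k+1)^{3/2}$. The function $F$ of $S$ is nonnegative on $E_k$, where
it agrees with that of $S'$. At the point $R(1,\ldots,1,0,0)/\sqrt{k+1}$
it equals $(k+1)(\log2-2)$. By Lemma~\ref{lem:rotation}, the worst-case
error after $k$ calls exceeds $k+1=R^2/(64(k+1)^2)$. The rescaling
$\tau^2F(z/\tau)$ transfers this bound to any radius and keeps the trace
of the Hessian at most one.

\subsection{Minimization}

\begin{theorem}[The cubic rate is optimal]\label{thm:lower-rate}
Let $R>0$, $k\geq1$, and $m\geq3k+1$. For every deterministic method with
$k$ oracle calls, there are $4k$ points in the Euclidean unit ball of
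$\R^m$ on which its output $z$ satisfies
\[
 F(z)-\min_{\norm y\leq R}F(y)
 \geq\min\Bigl\{\frac16,\ \frac{R^2}{192k^3}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Put $N=2k$ and $h=\min\{1,R/\sqrt{32k^3}\}$. In $\R^N$, with
$e_{N+1}=0$, take the points
$\frac h{2N}e_1\pm\frac12(e_j-e_{j+1})$ for $1\leq j\leq N$. Their norms
are at most $1/4+1/\sqrt2<1$. In the variables
$d_j=(e_j-e_{j+1})^Ty/2$,
\[
 F_0(y)-\log(2N)
 =-\frac hN\sum_jd_j+\log\Bigl(\frac1N\sum_j\cosh d_j\Bigr).
\]
If $y\in E_{j-1}$, then $d_i=0$ for $i\geq j$, so $\nabla F_0(y)\in E_j$.

The point with all $d_j=h$ has squared norm at most $4h^2N^3\leq R^2$.
There the displayed expression is $-h^2+\log\cosh h\leq-h^2/2$. For
$y\in E_k$, let $2\tau$ be the mean of $d_1,\ldots,d_k$. By convexity of
$\cosh$, the expression is at least
\[
 -h\tau+2\log\cosh\tau
 \geq-2\int_0^{h/2}\operatorname{artanh}s\,ds\geq-\frac{h^2}3.
\]
The first inequality minimizes over $\tau$. The second uses
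$\operatorname{artanh}s\leq4s/3$ on $[0,1/2]$. Every point of $E_k$ thus
has error at least $h^2/6$, and Lemma~\ref{lem:rotation} applies.
\end{proof}

For zero-sum games, two matrix products simulate one oracle call. The
deterministic $\widetilde\Omega(\eps^{-2/3})$ bound of
\cite{KornowskiShamir} for sufficiently large games therefore shows that
the exponent in Corollary~\ref{cor:games} is optimal there as well.

\subsection{Comparison of guarantees}
Table~\ref{tab:guarantees} lists the membership bounds with the access
that each requires. The ratio of $\sqrt{\log n}/\eps$ to
$(\log n/\eps)^{2/3}$ is $(\eps^2\log n)^{-1/6}$. Up to its logarithmic
factor, the bound for ATM thus improves on that for NWP throughout the
range $\log n\ll\eps^{-2}$ in which NWP improves on STA.

\begin{table}[htbp]
\centering\small
\caption{Calls used by deterministic methods for spherical membership,
with $\rho=3\log n/\eps$. The lower bound assumes $\eps\leq1/8$,
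$n\geq1/\eps$, and sufficiently large $m$.}
\label{tab:guarantees}
\begin{tabular}{lll}
\toprule
Method & Access to the input & Number of calls\\
\midrule
STA \cite{KalantariZhang2022} & Vertex pivots & $O(\eps^{-2})$\\
NWP \cite{Kalantari2026} & $F(z)$ and $b(z)$ & $O(\sqrt{\log n}/\eps)$\\
Prox multi-point \cite{KOS2026} & Products by $V$ and $V^T$
 & $\eps^{-2/3}\operatorname{polylog}(m,n,1/\eps)$\\
ATM (Theorem~\ref{thm:membership}) & $F(z)$ and $b(z)$
 & $O(\rho^{2/3}\log^{5/3}\rho)$\\
\midrule
Lower bound (Theorem~\ref{thm:lower-membership}) & $F(z)$ and $b(z)$
 & $\Omega(\min\{\rho^{2/3},\eps^{-2}\})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and open questions}
\label{sec:conclusions}
For $\eps\leq1/8$, $n\geq1/\eps$, and large dimension, the deterministic
weighted-pivot complexity of spherical membership is
$\min\{(\log n/\eps)^{2/3},\eps^{-2}\}$, within a factor
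$O(\log^{5/3}(1/\eps))$. More generally, log-partition functions of
measures on the unit ball admit the rate $R^2/k^3$, up to logarithms, at
accuracies below one. The corresponding bound holds for measures on the
cube over $\ell_1$-bounded domains. Values and gradients suffice for these
rates, and the input matrix never has to be learned.

These are results about information. The constants are large, and we have
not tested the method numerically. It remains open whether the centers
can be replaced by updates as cheap as those of NWP, whether the rate
survives with $O(m)$ storage, and whether the logarithmic factors can be
removed.

\end{document}
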